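# The Cost of Turning Cycles into Cliques: How Sparse Can a Clique Adjacency Matrix Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cycle-to-Clique graph neural network (Cy2C-GNN) chooses a cycle basis and passes a message between every two nodes that lie on a common basis cycle. The number of such pairs depends on the basis, and overlapping cycles can share most of their pairs. This paper asks how small the number can be made, and determines it for every graph up to an absolute constant. If $\ell_1,\dots,\ell_\beta$ are the lengths in a minimum cycle basis, then every basis produces at least $\frac1{50}\sum_i\binom{\ell_i}{2}$ distinct pairs. A minimum cycle basis is therefore optimal within a constant factor, while the exact problem is APX-hard. The proof uses polynomial interpolation to show that $b$ cycles which are independent modulo cycles of length at most $2k$ cover at least $\binom{k+1}{2}b$ pairs, however they overlap. On random regular graphs of fixed degree, the optimum has order $n\log^2 n$, and we find the leading constant among bases induced by spanning trees.

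## 1 Introduction

Choi et al. (2023) make cycles visible to a message passing network by completing each member of a cycle basis to a clique. The resulting *clique adjacency matrix* has since been used in graph transformers and spatio-temporal models (Choi et al., 2024; Lee et al., 2024). Its number of edges, denoted by $m_C$, governs the extra cost of the network. Choi et al. observe that $m_C$ is linear in the size of the graph when the basis cycles have bounded length.

The basis is a free choice, so it is natural to ask: **how small can $m_C$ be, and which basis should one use?**

Short cycles are the obvious candidates, but $m_C$ counts a union. In $K_n$, the fundamental cycles of a Hamiltonian path contain $\Theta(n^4)$ pairs with multiplicity and only $\binom n2$ distinct pairs. A basis of long, heavily overlapping cycles might therefore be much cheaper than a basis of short ones. We prove that it never is, because linear independence limits the overlap.

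The contributions are as follows.

1. **A Lower Bound at Every Scale:** We bound the number of covered pairs in any range of distances by the rank of the cycles modulo short cycles. No assumption is made on the graph or on how the cycles meet. (Theorem 3.2, Section 3)

2. **The Optimal Cost of Every Graph:** The least value of $m_C$ is within a factor of 50 of $\sum_i\binom{\ell_i}2$. This gives a constant-factor approximation algorithm. No approximation scheme exists unless P = NP. (Theorems 4.1 and 4.3, Section 4)

3. **Random Graphs:** Every basis of a typical random $d$-regular graph has $m_C=\Omega(n\log^2n)$. Breadth-first trees attain this order and are asymptotically optimal among spanning trees. (Theorem 5.1, Section 5)

## 2 Related Works

**Cycle bases** Throughout, $G=(V,E)$ is a finite connected simple graph with $n$ nodes, $m$ edges and shortest-path distance $\operatorname{dist}$. Its cycle space $Z\subseteq\mathbb F_2^E$ has dimension $\beta=m-n+1$. Cycles are simple, and a cycle basis is a basis of $Z$ consisting of cycles. The *fundamental basis* of a spanning tree consists of the cycles closed by its non-tree edges.

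**Definition 2.1.** Let $\ell_1\le\dots\le\ell_\beta$ be the lengths in a *minimum cycle basis*, that is, a cycle basis of least total length. Let $Z_\ell$ be the span of all cycles of length at most $\ell$.

A minimum cycle basis can be found in polynomial time (Horton, 1987). The greedy property of matroids gives

$$\dim Z/Z_\ell=\#\{i:\ell_i>\ell\},\tag{1}$$

so the lengths $\ell_i$ depend only on $G$. See Kavitha et al. (2009) for a survey.

Other objectives have been studied, including the largest number of basis cycles through an edge (Knauer, 2026) and the number of pairs of basis cycles that share an edge (Bai et al., 2022; Dubinsky et al., 2024). To our knowledge, the minimization of $m_C$ has not been considered, and no approximation guarantee was known. The immediate lower bounds are the number of non-bridge edges and $\binom{\ell_\beta}2$.

**Edges and homology** The closest inequalities come from face enumeration. Kalai (1987) conjectured that each unit of first Betti number forces quadratically many additional edges, in terms of the dimension, in a triangulated manifold. Novik & Swartz (2009) proved the orientable case. Murai & Novik (2017) proved a form for connected pure complexes of dimension $k\ge2$: if all faces of codimension at least two have connected links, then $h_2\ge\binom{k+1}2b_1$.

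The same coefficient appears in Theorem 3.2. However, the complex formed by the $k$-edge arcs of a cycle basis need not have connected links, since cycles can meet in arbitrary sets of nodes. These meetings are what we have to control. We also need to know at which distances the pairs lie, so that different scales can be added.

**Methods** A second precursor is the theorem of Tijdeman (1999) that rationally independent letter frequencies force many subwords of each length; see Andrieu (2026) for a linear-algebraic proof. Our argument is in the spirit of Kalai's use of rigidity and its bipartite version (Kalai et al., 2016). Comparing row and column interpolants is familiar from low-degree testing (Polishchuk & Spielman, 1994).

## 3 Clique Adjacency Matrices and Long Cycles

In this section we allow any family of cycles. This includes the bounded clique adjacency matrices of Choi et al. (2023), which keep only the basis cycles in a given range of lengths.

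**Definition 3.1.** For a family $\mathcal C$ of cycles, let $P(\mathcal C)$ be the set of unordered pairs of distinct nodes that lie on a common member of $\mathcal C$. These are the *covered pairs*, or the edges of the clique adjacency matrix. Put $m_C(\mathcal C)=|P(\mathcal C)|$. Let $N_\delta$ be the number of covered pairs at distance $\delta$ in $G$. Let $b_{\mathcal C}(\ell)$ be the dimension of the span of $\mathcal C$ in $Z/Z_\ell$.

If $\mathcal C$ spans $Z$, then $b_{\mathcal C}(\ell)$ is given by (1) and does not depend on $\mathcal C$. The following theorem is proved in Appendices A.1 and A.2.

**Theorem 3.2.** *Let $\mathcal C$ be any family of cycles of $G$. For all integers $k\ge1$ and $0\le r<R$,*

$$\sum_{\delta\le k}N_\delta\ \ge\ \binom{k+1}{2}\,b_{\mathcal C}(2k),\tag{2}$$

$$\sum_{r<\delta\le R}N_\delta\ \ge\ \left\lfloor\frac{(R-r)^2}{4}\right\rfloor b_{\mathcal C}(2R).\tag{3}$$

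*Remark 3.3.* For $k\in\{1,2,3,5\}$ the coefficient in (2) is optimal, even if the left side is replaced by $m_C(\mathcal C)$.

For these $k$ and every prime power $s$, there is an $(s+1)$-regular bipartite graph of girth $2k+2$ on $2(1+s+\dots+s^k)$ nodes. One takes a complete bipartite graph, the incidence graph of a projective plane, or a graph of Benson (1966). Fix an edge. By the girth and the node count, the two $s$-ary trees of depth $k$ hanging from its ends are disjoint and contain all nodes. Together with the edge they form a spanning tree. Each of the $\beta=s^{k+1}$ remaining edges joins leaves on opposite sides.

Let $\mathcal C$ be the fundamental basis, so $b_{\mathcal C}(2k)=\beta$. A covered pair within one side consists of a node and its ancestor, and there are $O(s^k)$ of these. There are also $O(s^k)$ pairs on opposite sides with depths $i+j\le k$. Each basis cycle has exactly $\binom{k+1}2$ other pairs. Hence $m_C(\mathcal C)\le\big(\binom{k+1}2+O(1/s)\big)\beta$.

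## 4 Sparsest Clique Adjacency Matrices

**Motivation** Inequality (2) suffices when the $\ell_i$ all have the same order. When they are spread over many scales, using only the best single $k$ can lose a logarithmic factor. Inequality (3) removes this loss by finding different pairs for different scales. Write

$$m_C^*(G)=\min_{\mathcal B\text{ cycle basis}}m_C(\mathcal B),\qquad \Lambda(G)=\sum_{i=1}^\beta\binom{\ell_i}2.$$

**Theorem 4.1.** *Every family $\mathcal C$ of cycles that spans $Z$ satisfies $m_C(\mathcal C)\ge\Lambda(G)/50$. Consequently, every minimum cycle basis $\mathcal M$ satisfies*

$$\frac{\Lambda(G)}{50}\ \le\ m_C^*(G)\ \le\ m_C(\mathcal M)\ \le\ \Lambda(G).$$

The proof is in Appendix A.3. In particular, a class of graphs admits clique adjacency matrices with $O(m)$ edges if and only if $\sum_i\ell_i^2=O(m)$. This replaces the sufficient condition of Choi et al. (2023) by a necessary and sufficient one.

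**Relation to Persistent Homology** Cy2C-GNN was proposed as an inexpensive alternative to persistent homology. Its optimal cost turns out to be determined, up to constants, by a persistence diagram. View $G$ as a metric graph with edges of length one. Gasparovic et al. (2017, Theorem 1.1) show that its one-dimensional intrinsic Čech diagram over $\mathbb F_2$ consists of the points $(0,\ell_i/4)$. Since $\ell^2/3\le\binom\ell2\le\ell^2/2$ for $\ell\ge3$, we obtain the following.

**Corollary 4.2.** *If $\operatorname{Pers}_2(G)$ is the sum of the squared lifetimes in this diagram, then*

$$\tfrac1{10}\operatorname{Pers}_2(G)\le m_C^*(G)\le8\operatorname{Pers}_2(G).$$

**Computational Complexity** By Theorem 4.1, Horton's algorithm is a 50-approximation for minimizing $m_C$. Some constant loss is unavoidable, as we prove in Appendix A.4.

**Theorem 4.3.** *Finding a cycle basis that minimizes $m_C$ is APX-complete. It remains APX-hard on graphs with $\ell_\beta\le4$.*

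*Remark 4.4.* Fundamental bases cannot give a constant-factor guarantee. On the square grid with $n$ nodes, the unit squares give $m_C\le4n$, whereas every fundamental basis $\mathcal B$ has total length $\Omega(n\log n)$ (Alon et al., 1995; Kielak et al., 2026). Each end of a non-tree edge is paired with all other nodes of its cycle, and each node meets at most four edges. Thus $m_C(\mathcal B)\ge\frac14\sum_{C\in\mathcal B}(|C|-1)=\Omega(n\log n)$.

## 5 Random Graphs

Choi et al. (2023) compare the cost of Cy2C-GNN on random graphs with that of ordinary message passing. For random regular graphs of fixed degree, the two differ by a factor of order at least $\log^2n$, whichever basis is chosen.

**Theorem 5.1.** *Fix $d\ge3$. Let $G$ be a uniformly random $d$-regular graph on $n$ nodes, with $dn$ even. Put $L=\log_{d-1}n$ and $\beta=(d-2)n/2+1$. With probability tending to one, the following hold.*

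1. *Every cycle basis has $m_C\ge(\frac18-o(1))\beta L^2$.*
2. *The fundamental basis of every breadth-first tree has $m_C\le(\frac12+o(1))\beta L^2$.*
3. *Every fundamental basis has $m_C\ge(\frac12-o(1))\beta L^2$.*

Thus $m_C^*(G)=\Theta(n\log^2n)$, and the optimum over spanning trees is asymptotic to $\frac{d-2}4\,n\log_{d-1}^2n$. The proof is in Appendix A.5.

## 6 Conclusion

The sparsest clique adjacency matrix of a graph has $\Theta(\sum_i\ell_i^2)$ edges, with absolute constants. Arranging cycles to overlap saves at most a constant factor over a minimum cycle basis.

These bounds count nonzero entries. They therefore apply to implementations that store those entries or send one message per entry, and they do not exclude faster implicit evaluation of particular aggregators. Two constants remain open. The supremum of $\Lambda(G)/m_C^*(G)$ lies between 6 (Remark 3.3 with $k=1$) and 50. For arbitrary bases of random regular graphs, Theorem 5.1 leaves a gap between $1/8$ and $1/2$.

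# A Proofs

## A.1 Interpolation along a cycle

We identify a walk with the vector in $\mathbb F_2^E$ that records the parity with which it uses each edge. A closed walk of length at most $\ell$ lies in $Z_\ell$, because its support is an even subgraph with at most $\ell$ edges.

Fix $R\ge1$ and a set $S$ of *ordered* pairs $(x,y)$ with $1\le\operatorname{dist}(x,y)\le R$.

**Definition A.1.** A node $y$ is an *observer* of a path $I$ if both of the following hold.

1. For every node $x$ of $I$, either $x=y$ or $(x,y)\in S$.
2. Some node $z$ of $I$ satisfies $\operatorname{dist}(y,z)+\operatorname{dist}_I(z,x)\le R$ for all nodes $x$ of $I$. Here $\operatorname{dist}_I$ is distance along $I$.

**Lemma A.2.** *Let $1\le p\le R$ and $q\ge1$. Suppose that every $p$-edge arc of every cycle in $\mathcal C\setminus Z_{2R}$ has at least $q$ observers. Then $|S|\ge pq\,b_{\mathcal C}(2R)$.*

*Proof.* Put $b=b_{\mathcal C}(2R)$ and choose $C_1,\dots,C_b\in\mathcal C$ that are independent modulo $Z_{2R}$. Choose linear functionals $\omega_1,\dots,\omega_b$ on $\mathbb F_2^E$ that vanish on $Z_{2R}$ and are dual to $C_1,\dots,C_b$.

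Let $K$ be a field of characteristic two containing distinct elements $t_x$, one for each $x\in V$. Let $\mathcal Q\subset K[X,Y]$ be the space of polynomials with $\deg_X<p$ and $\deg_Y<q$. Fix a shortest path $\pi_{xy}$ between each two nodes, and define a $K$-linear map

$$\mathcal Q^b\to K^S,\qquad (Q_1,\dots,Q_b)\mapsto\Big(\sum_i\omega_i(\pi_{xy})\,Q_i(t_x,t_y)\Big)_{(x,y)\in S}.$$

The domain has dimension $pqb$, so it suffices to show that the map is injective.

Let $(Q_1,\dots,Q_b)$ be in the kernel. For a walk $W$, put

$$\Phi(W)=\sum_i\omega_i(W)Q_i\in\mathcal Q.$$

This is additive under concatenation and vanishes on closed walks of length at most $2R$. A walk $W$ of length at most $R$ between $x$ and $y$ therefore has $\Phi(W)=\Phi(\pi_{xy})$. For such a walk,

$$\Phi(W)(t_x,t_y)=0\quad\text{whenever }(x,y)\in S\text{ or }x=y.\tag{4}$$

Fix $j$. List the nodes of $C_j$ periodically as $x_0,x_1,\dots$, with period $\lambda=|C_j|>2R$. Any $p+1$ consecutive nodes are distinct. For $a\ge0$, let

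$$F_a=\Phi(x_0x_1\cdots x_a),\qquad\text{so that}\qquad F_{a+\lambda}=F_a+Q_j.$$

By Lagrange interpolation in $X$, for each $s\ge0$ there is a unique $U_s\in\mathcal Q$ with

$$U_s(t_{x_a},Y)=F_a(t_{x_a},Y)\qquad(s\le a\le s+p-1).$$

Uniqueness gives

$$U_\lambda=U_0+Q_j.\tag{5}$$

We claim that $U_s=U_{s+1}$ for every $s$. Let $y$ be an observer of $I=x_s\cdots x_{s+p}$, and let $z=x_c$, with $s\le c\le s+p$, be as in Definition A.1. Put $H=\Phi(\pi_{yz})+F_c\in\mathcal Q$.

For $s\le a\le s+p$, consider the walk that follows $\pi_{yz}$ and then runs along $I$ to $x_a$. It has length at most $R$, and its image under $\Phi$ is $H+F_a$. By (4),

$$F_a(t_{x_a},t_y)=H(t_{x_a},t_y)\qquad(s\le a\le s+p).$$

Thus $U_s(X,t_y)$ and $U_{s+1}(X,t_y)$ each agree with $H(X,t_y)$ at $p$ points. All three have degree less than $p$, so they are equal. There are at least $q$ observers, and hence $U_s-U_{s+1}$ vanishes identically at $q$ distinct values of $Y$. Its degree in $Y$ is less than $q$, which proves the claim.

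Now (5) gives $Q_j=0$. Since $j$ was arbitrary, the map is injective. $\square$

## A.2 Proof of Theorem 3.2

For (2), let $S$ contain both orderings of each covered pair at distance at most $k$. Take $R=p=k$ and $q=k+1$. Every node $y$ of a $k$-edge arc is an observer of that arc, with $z=y$. Lemma A.2 gives $|S|\ge k(k+1)b_{\mathcal C}(2k)$, which is (2).

For (3), put $w=R-r$. We may assume $w\ge2$. Let $S$ contain both orderings of each covered pair with distance in $(r,R]$, and take

$$p=\lfloor w/2\rfloor,\qquad q=2(w-p).$$

Let $I$ be a $p$-edge arc of a cycle $C\in\mathcal C\setminus Z_{2R}$, and put $h(y)=\operatorname{dist}(y,I)$.

We first show that some node $y^*$ of $C$ has $h(y^*)>R-p$. Suppose not, and choose a shortest path to $I$ from each node of $C$. For each edge of $C$, form a closed walk from that edge, the paths chosen at its two ends, and a subpath of $I$. Its length is at most

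$$1+2(R-p)+p\le2R.$$

In the sum of these walks, each chosen path occurs twice. The sum therefore differs from $C$ by an element of $Z$ supported on the path $I$, and such an element is zero. So $C\in Z_{2R}$, a contradiction.

Remove the edges of $I$ from $C$. The remaining path splits at $y^*$ into two paths, each ending on $I$. The function $h$ changes by at most one along an edge. Hence each of the $w-p$ values $r+1,\dots,R-p$ occurs on both paths, at nodes other than $y^*$. This gives $q$ distinct nodes $y$ of $C$. For each of them and every $x$ on $I$,

$$r<h(y)\le\operatorname{dist}(x,y)\le h(y)+p\le R.$$

Each is thus an observer of $I$, with $z$ a nearest node of $I$. Lemma A.2 gives $|S|\ge2p(w-p)\,b_{\mathcal C}(2R)$. Since $p(w-p)=\lfloor w^2/4\rfloor$, this is (3). $\square$

## A.3 Proof of Theorem 4.1

The upper bound $m_C(\mathcal M)\le\Lambda(G)$ follows by counting pairs with multiplicity.

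For the lower bound, let $\mathcal C$ span $Z$, and put $k_i=\lfloor(\ell_i-1)/2\rfloor\ge1$. By (1), $b_{\mathcal C}(2R)=\#\{i:k_i\ge R\}$.

Apply (3) with $R\ge2$ and $r=\lfloor R/3\rfloor$. For $R=3j$, $3j+1$ and $3j+2$, its coefficient is $j^2$, $j(j+1)$ and $(j+1)^2$ respectively. Since $R\ge2$, this is at least $R^2/9$ in each case. Therefore

$$\frac1R\sum_{R/3<\delta\le R}N_\delta\ \ge\ \frac R9\,\#\{i:k_i\ge R\}.\tag{6}$$

Sum (6) over $R\ge2$. The coefficient of $N_1$ is $1/2$. For $\delta\ge2$, the coefficient of $N_\delta$ is $\sigma_\delta=\sum_{R=\delta}^{3\delta-1}1/R$. We have

$$\sigma_{\delta+1}-\sigma_\delta=\frac1{3\delta}+\frac1{3\delta+1}+\frac1{3\delta+2}-\frac1\delta<0,$$

so $\sigma_\delta\le\sigma_2=77/60<4/3$. By (2) with $k=1$, we may also add the inequality $\frac56N_1\ge\frac56\beta$. This gives

$$\frac43\,m_C(\mathcal C)\ \ge\ \sum_i\Big(\frac56+\sum_{R=2}^{k_i}\frac R9\Big)=\sum_i\frac{k_i^2+k_i+13}{18}.$$

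Thus $m_C(\mathcal C)\ge\sum_i(k_i^2+k_i+13)/24$. Finally, $\ell_i\le2k_i+2$ gives $\binom{\ell_i}2\le2k_i^2+3k_i+1$, and for every $k$,

$$50(k^2+k+13)-24(2k^2+3k+1)=2k^2-22k+626>0.$$

Hence $m_C(\mathcal C)\ge\Lambda(G)/50$. $\square$

## A.4 Proof of Theorem 4.3

Membership in APX follows from Theorem 4.1. For hardness we reduce from minimum vertex cover in cubic graphs, which is APX-hard (Alimonti & Kann, 2000).

Let $H$ be a cubic graph with $\nu$ nodes, $\mu=3\nu/2$ edges and vertex cover number $\tau\ge\nu/2$. The graph $G$ has a node $o$, two nodes $a_u,b_u$ for each $u\in V(H)$, and a node $x_e$ for each $e\in E(H)$. Join $o$ to every $a_u$ and every $b_u$. For each $e=uv$, add the six edges

$$a_ua_v,\quad b_ub_v,\quad x_ea_u,\quad x_ea_v,\quad x_eb_u,\quad x_eb_v.$$

Then $m=2\nu+6\mu$ and $\beta=5\mu$. Write $A=\{a_u\}$, $B=\{b_u\}$ and $D=\{o\}\cup\{x_e\}$. We claim that

$$m_C^*(G)=m+\mu+\tau.\tag{7}$$

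*Upper bound.* Fix a minimum vertex cover, and write each edge as $e=uv$ with $u$ in the cover. Take the five cycles

$$oa_ua_v,\quad ob_ub_v,\quad x_ea_ua_v,\quad x_eb_ub_v,\quad oa_ux_eb_u.$$

Their restrictions to the six edges belonging to $e$ are independent, and no other chosen cycle uses those edges. These $5\mu$ cycles therefore form a basis, which also shows that $\ell_\beta\le4$. The only covered non-edges are the $\mu$ pairs $\{o,x_e\}$ and at most $\tau$ pairs $\{a_u,b_u\}$.

*Lower bound.* Let $\mathcal B$ be any cycle basis. We count three disjoint sets of covered pairs.

First, every edge of $G$ lies on a cycle, and hence on a basis cycle. This gives $m$ pairs.

Second, let $\varphi_e$ be the functional that counts edges between $x_e$ and $A$ modulo two. It is nonzero on $Z$, so it is nonzero on some basis cycle. That cycle passes through $x_e$ between a node $a_u$ with $u\in e$ and a node of $B$. Therefore

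$$U=\{u:\{a_u,b_v\}\in P(\mathcal B)\text{ for some }v\}$$

is a vertex cover of $H$, and at least $|U|$ pairs between $A$ and $B$ are covered.

Third, the covered pairs inside $D$ form a connected graph on $D$. Otherwise, let $J$ be a component not containing $o$, and put $\psi=\sum_{x_e\in J}\varphi_e$. A basis cycle that avoids $J$ has $\psi=0$. A basis cycle that meets $J$ has all its $D$-nodes in $J$. It crosses the boundary of $A$ an even number of times, and all edges leaving $A$ end in $D$, so again $\psi=0$. Thus $\psi$ vanishes on $Z$. But $\psi(oa_ux_eb_u)=1$ for $x_e\in J$ and $u\in e$, a contradiction. So at least $|D|-1=\mu$ pairs inside $D$ are covered.

We conclude that $m_C(\mathcal B)\ge m+\mu+|U|$, which proves (7). Moreover,

$$m_C^*(G)=\tfrac{25}2\nu+\tau\le26\tau,\qquad |U|-\tau\le m_C(\mathcal B)-m_C^*(G).$$

Since $U$ is computable from $\mathcal B$ in polynomial time, this is an L-reduction. $\square$

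## A.5 Proof of Theorem 5.1

We use the configuration model, a uniformly random pairing of $dn$ half-edges. It is simple with probability bounded away from zero, and conditioned on being simple it gives a uniform $d$-regular graph (Bollobás, 1980). We also use that $G$ is connected with diameter $(1+o(1))L$ with high probability (Bollobás & Fernandez de la Vega, 1982).

In a graph of maximum degree $d$, at most $2(d-1)^i$ nodes lie at distance $i$ from a given node. Fix $\varepsilon\in(0,1/2)$. Implied constants may depend on $d$ and $\varepsilon$.

*Part 1.* Let $k=\lfloor(1-\varepsilon)L/2\rfloor$. For $3\le\ell\le2k$, the expected number of cycles of length $\ell$ is at most

$$\frac{(nd(d-1))^\ell}{2\ell\,(dn-2\ell)^\ell}=O\big((d-1)^\ell\big).$$

These expectations sum to $O(n^{1-\varepsilon})$. By Markov's inequality, $\dim Z_{2k}=o(n)$ with high probability. Then (2) gives $m_C\ge\binom{k+1}2(\beta-o(n))$ for every basis. Let $\varepsilon\to0$.

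*Part 2.* Consider a breadth-first tree, whose depth is at most $(1+o(1))L$. There are $O(nL)$ pairs consisting of a node and its ancestor. The number of pairs with depths $i+j\le L$ is at most

$$\sum_{i+j\le L}4(d-1)^{i+j}=O(nL).$$

Every other covered pair consists of the depth-$i$ ancestor of $u$ and the depth-$j$ ancestor of $v$, where $uv$ is a non-tree edge and $i+j>L$. Here a node counts as its own ancestor. Each of the $\beta$ non-tree edges admits at most $(\frac12+o(1))L^2$ such choices of $(i,j)$.

*Part 3.* Let $k=\lfloor(1-\varepsilon)L\rfloor$. Fix a set $T$ of $n-1$ disjoint pairs of half-edges that forms a spanning tree, and condition on $T$ belonging to the pairing. Expose the other $\beta$ edges one at a time, each as a uniformly random ordered pair of distinct free half-edges.

Suppose a step joins $u$ to $v$, and let $u=z_0,\dots,z_s=v$ be the path in $T$. If $s\ge k$, *mark* the $\binom{k+1}2$ distinct pairs

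$$\{z_i,z_{s-j}\},\qquad i,j\ge0,\quad i+j<k.$$

All of them are covered by the fundamental cycle of $uv$. Call the step *bad* if $s<k$ or if one of these pairs was marked earlier.

There are $O(n(d-1)^k)$ choices of $(u,v)$ with $s<k$. Every other bad choice is specified by the following data:

- an earlier marked pair with an ordering $(x,y)$, in at most $2\beta k^2$ ways;
- integers $i,j\ge0$ with $i+j<k$, in at most $k^2$ ways;
- nodes $u,v$ at tree distances $i,j$ from $x,y$, in at most $4(d-1)^k$ ways.

So there are $O(n^{2-\varepsilon}L^4)$ bad choices in total. During the first $\lfloor(1-\varepsilon)\beta\rfloor$ steps, at least $2\varepsilon\beta$ half-edges are free, and each choice of $(u,v)$ has conditional probability $O(n^{-2})$. For large $n$, each of these steps is therefore bad with conditional probability at most $n^{-\varepsilon/2}$.

The probability that at least $\varepsilon\beta$ of them are bad is at most $2^\beta n^{-\varepsilon^2\beta/2}$. Outside this event, the fundamental cycles of $T$ cover at least

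$$\big((1-2\varepsilon)\beta-1\big)\binom{k+1}2\tag{8}$$

distinct pairs. Each pairing contains at most $2^{dn/2}$ spanning trees, so $\sum_T\Pr(T\text{ belongs to the pairing})\le2^{dn/2}$. The probability that some spanning tree falls short of (8) is thus at most

$$2^{dn/2+\beta}\,n^{-\varepsilon^2\beta/2}=o(1).$$

Letting $\varepsilon\to0$ completes the proof. $\square$
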